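# Learning Without Knowing What Matters: One Classifier Is Nearly Optimal for All Instance Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In cost-aware long-tailed classification there are many classes, and only some instances are expensive to misclassify. A natural strategy is to identify the expensive regions and concentrate learning on them. We bound what any such strategy can gain when the labels are realizable. For every hypothesis class, with any number of labels, we construct a learner that never reads a cost. For every assignment of costs to inputs, its worst-case risk is within a factor $O(\log^2 d)$ of that of the best learner that knows all the costs. Here $d$ is the Daniely–Shalev-Shwartz dimension, and existing optimal multiclass bounds give only the factor $O(d)$. The result follows from a stronger property. From $N$ examples, the same learner has error $O(k\log(1+d/k)/N)$ on each subset of the input space on which the class has dimension $k$. This bound contains the optimal multiclass PAC bound as the case $k=d$. It also gives multi-group learning for multiclass and partial classes, with no dependence on the number of groups or labels.

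## Introduction

He et al. (2024) proposed *cost-aware* long-tailed classification, in which each instance carries its own misclassification cost. One of their examples is a product catalogue with many categories, where the cost of an error is the price of the product. Their approach partitions the feature space, locates the high-cost regions, and augments the data there. It is supported by a risk bound that decomposes over the regions and assumes that each region can be classified without error.

That analysis leaves open *how much is gained by knowing where the cost lies*. As He et al. observe, the training condition in their theorem can also be met with a cost-free loss. To measure the gain, we must compare the best cost-aware learner with the best cost-agnostic one.

The simplest case shows the difficulty. Suppose the cost is one on a region $A$ and zero elsewhere. Suppose also that the class has dimension $k$ on $A$ and a much larger dimension $d$ overall. A learner that knows $A$ can discard the other data and reach risk of order $k/N$. With few labels, a cost-agnostic learner does almost as well: a classifier that fits all the data also fits the data in $A$, and uniform convergence applies on $A$.

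With an unbounded number of labels this argument fails. Classifiers that fit the data need not generalize, and some learnable classes have no proper learner (Daniely and Shalev-Shwartz 2014). The known optimal learners instead solve a combinatorial problem built from the whole sample, and they guarantee only $d/N$ on $A$. If $d$ is infinite, they guarantee nothing.

We show that a single learner nevertheless serves all regions and all costs.

1. We determine the minimax risk of a learner that knows every cost, up to absolute constants (Theorem 1). This is our benchmark.
2. We construct a cost-agnostic learner that adapts to the dimension of every region. It is within $O(\log^2 d)$ of the benchmark for every assignment of costs to inputs (Theorem 2). This is the main result.
3. We obtain multi-group learning for multiclass and partial classes (Corollary 1). Bergam, Deng, and Hsu (2026a) left both cases as future work.

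No correlation between features and costs is assumed. The main technical step is the existence of one leave-one-out prediction rule that is accurate on every subset of a sample (Theorem 3).

## Related Work

### Cost-Sensitive Learning

Costs are classically handled by reweighting or resampling (Elkan 2001; Zadrozny, Langford, and Abe 2003). Byrd and Lipton (2019) found that the effect of weights fades when networks are trained to fit the data, and Kang and Mussmann (2026) report inconsistent gains from instance-level weights. Finocchiaro, Shah, and Tambe (2025) separate cost-sensitive from cost-agnostic surrogate losses under limited model capacity. These works compare particular training methods, whereas we compare the best possible learners.

### Multiclass Learning

Daniely and Shalev-Shwartz (2014) introduced the DS dimension, and Brukhim et al. (2022) proved that it characterizes multiclass learnability. Pabbaraju (2026) obtained the optimal rate $(d+\log(1/\delta))/N$. His proof combines a spanning lemma of Hanneke et al. (2026), the one-inclusion strategy of Haussler, Littlestone, and Warmuth (1994), and the voting scheme of Aden-Ali et al. (2023). Our Theorem 1 is a direct weighted version of that argument. The argument builds a different predictor for each cost assignment, so Theorem 2 needs another approach.

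### Multi-Group Learning

Multi-group learning asks for one predictor that is accurate on each region in a given family. The realizable bounds of Tosh and Hsu (2022) and Ardeshir et al. (2026) concern binary labels. They hold for all groups at once and depend on the size or VC dimension of the family. Bergam, Deng, and Hsu (2026a) consider, again for binary labels, a group that is unknown but fixed before sampling. That is also our criterion.

Bergam, Deng, and Hsu (2026b) show that on a fixed pool of $n$ points, one rule may lose a factor of order $\sqrt n$ against the best rule for each group. Theorem 3 shows that the loss is at most logarithmic when each group is instead measured by its dimension, which is what governs distribution-free rates.

## Algorithmic Framework

We first define the problem and then state the two risk bounds.

### Problem Setup

The input space $\mathcal X$ and label space $\mathcal Y$ are countable, which avoids questions of measurability. The class $\mathcal H$ consists of functions from $\mathcal X$ to $\mathcal Y$. They may be *partial* (Alon et al. 2021). For example, a margin classifier can be left undefined where its margin is small. For a finite set or sequence $T$ of inputs, $\mathcal H|_T$ is the set of label vectors of the classifiers that are defined on all of $T$.

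A nonempty finite set $F\subseteq\mathcal Y^T$ is a *pseudo-cube* if, for every $v\in F$ and $i\in T$, some member of $F$ differs from $v$ exactly at $i$. A set $T$ is *shattered* if $\mathcal H|_T$ contains a pseudo-cube. The empty set counts as shattered. For $A\subseteq\mathcal X$, let $\dim(A)$ be the supremum of the sizes of its shattered subsets. The DS dimension is $d=\dim(\mathcal X)$. We assume $1\le d\le\infty$.

The dataset $D=\{(x_i,y_i,c_i)\}_{i=1}^N$, with $N\ge2$ and costs $c_i\ge0$, is drawn i.i.d. from a distribution $\mathcal D$. We call $\mathcal D$ *realizable* if some $h\in\mathcal H$ satisfies $h(x)=y$ almost surely. The cost-aware risk and the error on a region are

$$R(\hat h;\mathcal D)=\mathbb E\big[c\,\mathbb I[\hat h(x)\ne y]\big],\qquad \mathrm{Err}_A(\hat h;\mathcal D)=\Pr[x\in A,\ \hat h(x)\ne y].$$

For a *cost field* $\gamma:\mathcal X\to[0,\infty)$, the cost-aware minimax risk is

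$$R_N^*(\gamma)=\inf_{\text{learners}}\ \sup_{\mathcal D}\ \mathbb E\,R(\hat h;\mathcal D).$$

The supremum is over realizable distributions with $c=\gamma(x)$. The learners may be randomized and may know all of $\gamma$. They include every method of reweighting, partitioning or augmenting the data.

An input $x$ is *ambiguous* if two classifiers, both defined at $x$ and at some $x_0$, agree at $x_0$ and differ at $x$. Any one training example determines the label of an input that is not ambiguous. Every member of a shattered set of size at least two is ambiguous. Define

$$W_N(\gamma)=\sup\Big\{\sum_{x\in T}\gamma(x):\ T\text{ is a shattered set of at most }N\text{ ambiguous inputs}\Big\}.$$

Its empirical version $\widehat W(D)$ is the largest total cost of a set of examples in $D$ whose inputs are distinct, ambiguous, and form a shattered set.

### Region-Based Risk Bounds

The first result identifies what full knowledge of the costs achieves.

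**Theorem 1.** *For every class $\mathcal H$ and every cost field $\gamma$,*

$$\frac{W_N(\gamma)}{17N}\le R_N^*(\gamma)\le\frac{4W_N(\gamma)}{N}.$$

The second shows that almost the same risk is achievable with no knowledge of the costs. Put $d_N=\min\{d,N\}$ and

$$b_d(k)=k\ln(1+d/k),\qquad b_d(0)=0.$$

This function is nondecreasing in both $k$ and $d$. Throughout, $C=30000$. We have not tried to optimize it.

**Theorem 2.** *For every class $\mathcal H$, there is a deterministic learner that reads only the pairs $(x_i,y_i)$ and whose output $\hat h$ satisfies the following for every realizable $\mathcal D$.*

*(a) For each region $A\subseteq\mathcal X$ with $k=\dim(A)<\infty$,*

$$\mathbb E\,\mathrm{Err}_A(\hat h;\mathcal D)\le\frac{4C\,b_{d_N}(k)}{N}.$$

*For each such region and each $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\mathrm{Err}_A(\hat h;\mathcal D)\le\frac{16\big(C\,b_{d_N}(k)+\ln(1/\delta)\big)}{N}.$$

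*(b) For any dependence of the costs on the inputs and labels,*

$$\mathbb E\,R(\hat h;\mathcal D)\le 4C(1+\ln d_N)^2\,\frac{\mathbb E\,\widehat W(D)}{N}.$$

*(c) For every cost field $\gamma$, if $c=\gamma(x)$ then*

$$\mathbb E\,R(\hat h;\mathcal D)\le 68C(1+\ln d_N)^2\,R_N^*(\gamma).$$

*If all nonzero costs lie within a factor $\kappa$ of each other, one factor $1+\ln d_N$ in (b) and (c) can be replaced by $1+\ln\kappa$.*

**Remark 1.** The ratio in (c) is at most $68C(1+\ln d)^2$, whatever the sample size, the number of classes and the range of the costs. For a fixed pair of cost levels, such as 1 and 100, it is $O(\log d)$. Taking $A=\mathcal X$ in (a) gives the optimal rate $O((d+\log(1/\delta))/N)$, so adapting to all regions loses only a constant factor in overall accuracy.

**Remark 2.** The theorem is informative even when $d=\infty$, so that $\mathcal H$ is not learnable. One learner then has error $O(k\log N/N)$ on every region of finite dimension $k$. To our knowledge, the existence of a learner with such a guarantee was not known for unbounded label spaces.

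## Prediction by Region-Universal Rules

Algorithm 1 gives the learner of Theorem 2. It uses a subroutine `RULE`, which solves a leave-one-out problem, and votes over prefixes of the dataset as in Aden-Ali et al. (2023).

### Leave-One-Out Rules

Let $V\subseteq\mathcal Y^n$ be nonempty. We regard it as a class on the coordinates $[n]$, which defines shattering and $\dim(A)$ for $A\subseteq[n]$. An *$i$-line* is a maximal subset of $V$ whose members agree outside coordinate $i$.

A *rule* is a family of numbers $p_i(v)\ge0$ that sum to one on each $i$-line. Given all labels except the $i$-th, the rule chooses a member $v$ of the corresponding line with probability $p_i(v)$ and predicts $v_i$. Its error probability at $v$ is $\varepsilon_i(v)=1-p_i(v)$.

> **Algorithm 1.** Cost-agnostic prediction
>
> **Input:** pairs $(x_i,y_i)_{i\le N}$ and a test input $x$.
>
> 1. For $m=\lfloor N/2\rfloor,\dots,N-1$:
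>    - For each permutation $T$ of $(x_1,\dots,x_m,x)$, apply `RULE`$(\mathcal H|_T,d_N)$ at the position of $x$, using the $m$ known labels. If no vector fits these labels, predict a fixed label.
>    - Let $q_m(\cdot\mid x)$ be the average of the resulting label distributions.
> 2. **Output:** $\hat h(x)=\arg\max_y\sum_m q_m(y\mid x)$, with ties broken by a fixed order.

> **Algorithm 2.** `RULE`$(V,d)$
>
> **Return:** a rule for $V$, fixed in advance for each $V$, such that
> $$\sum_{i\in A}\varepsilon_i(v)\le C\,b_d(\dim(A))\qquad\text{for all }v\in V\text{ and all }A\subseteq[n].\tag{1}$$

For finite $V$, Algorithm 2 is a linear program. The central fact is that it is always feasible.

**Theorem 3.** *Let $d\ge1$ be an integer and let $V\subseteq\mathcal Y^n$ be nonempty with $\dim([n])\le d$. Then some rule satisfies (1).*

The usual one-inclusion guarantee, $\sum_{i\le n}\varepsilon_i(v)\le d$, does not imply (1). Take

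$$V=\big(\{0,1\}^d\times\{0\}^d\big)\cup\big(\{0\}^d\times\{e_1,\dots,e_d\}\big),$$

which has dimension $d$. When both labels are possible, predict 0 in the first block and 1 in the second. This rule makes at most $d$ errors at every vector. At the zero vector it makes all $d$ of them in the second block, which has dimension one.

### Why One Rule Serves All Regions

By minimax duality, it suffices to consider a random target $v$ together with a random region $S$. The difficulty is that $S$ may depend on $v$ in any way. We reveal the labels of $v$ at independent random times and follow the posterior distribution. The proof then has three main steps.

1. The posterior probabilities that coordinates belong to $S$ can change only by a limited total amount, as measured by an entropy potential. They are therefore nearly constant in a typical time window of length about $1/\log(1+d/k)$.
2. In such a window, a region drawn from the earlier posterior can stand in for $S$. This stand-in has low dimension and is chosen without seeing the window's data. It follows that the posterior labels on $S$ become nearly certain.
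3. These labels could still be wrong. But suppose many of them were wrong and remained nearly certain while further true labels were revealed. Then $V$ would contain many mixtures of true and wrong labels, and hence a large Boolean cube inside $S$. This contradicts the bound on $\dim(S)$.

Random revelation with a telescoping potential is borrowed from the pinning arguments of Montanari (2008) and Raghavendra and Tan (2012). Here the potential measures information about the unknown region. Appendix C gives the full proof.

### Regions with Their Own Classifiers

He et al. (2024) allow a different error-free classifier on each cell of one partition. Theorem 2 extends to this kind of assumption, for any family of possibly overlapping regions.

**Corollary 1.** *Let $\mathcal G$ be any family of subsets of $\mathcal X$. There is a learner with the following property. Suppose $y$ is a function of $x$ under $\mathcal D$, and each $A\in\mathcal G$ has some $h_A\in\mathcal H$ that is almost surely correct on $A$. Then for each $A\in\mathcal G$ with $k=\dim(A)<\infty$, with probability at least $1-\delta$,*

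$$\mathrm{Err}_A(\hat h;\mathcal D)\le\frac{16\big(C\,b_N(k)+\ln(1/\delta)\big)}{N}.$$

*Proof.* Let $\mathcal H'$ consist of the partial functions $f$ such that, for each $A\in\mathcal G$, some member of $\mathcal H$ extends the restriction of $f$ to $A$. The labeling function, restricted to the support of $\mathcal D$, belongs to $\mathcal H'$. For $T\subseteq A\in\mathcal G$ we have $\mathcal H'|_T\subseteq\mathcal H|_T$, so $A$ has dimension at most $k$ for $\mathcal H'$. Apply Theorem 2(a) to $\mathcal H'$ and use $d_N\le N$. (If $\mathcal H'$ has dimension zero, all labels are known in advance.) ∎

## Limitations and Conclusion

For realizable problems, knowing which inputs are expensive improves the minimax risk by at most a polylogarithmic factor in the dimension, however many classes there are. The result has three limitations.

(1) We do not know whether the logarithmic factors are necessary. We prove no lower bound on the ratio that grows with $d$.

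(2) Theorem 2(b) holds for costs generated from the class, as in the formal model of He et al. The optimality statement (c), however, concerns costs attached to inputs, such as prices. It cannot extend to a benchmark that knows the cost of each *label*. Suppose two classifiers differ only at one input of probability $1/(N+1)$, and only one of their two labels there has nonzero cost. A learner that knows which label is costly has zero risk. A cost-agnostic learner has risk $\Omega(1/N)$ in one of the two cases.

(3) We assume realizability, and the learner is not computationally efficient. Cost-aware methods may gain more under label noise, misspecification or limited computation.

## Appendix A: Proof of Theorem 1

The first lemma is a weighted form of the density bound of Pabbaraju (2026). Its first step is the spanning lemma of Hanneke et al. (2026), with the supports of the functions recorded.

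**Lemma 1.** *Let $V\subseteq\mathcal Y^n$ be nonempty, let $c\in[0,\infty)^n$, and let $W$ be the maximum of $\sum_{i\in T}c_i$ over shattered $T\subseteq[n]$. Some rule satisfies $\sum_i c_i\varepsilon_i(v)\le W$ for every $v\in V$.*

*Proof.* First let $V$ be finite, and take a nonempty $U\subseteq V$.

Suppose $T$ is not shattered by $V$. Let $\omega:U|_T\to\mathbb R$ be orthogonal to every function on $U|_T$ that ignores at least one coordinate. Then $\omega$ sums to zero on every line of $U|_T$, so its support is either empty or a pseudo-cube. Hence $\omega=0$. Every function on $U$ of the coordinates in $T$ is therefore a sum of functions of proper subsets of $T$.

Repeating this reduction shows that $\mathbb R^U$ has a basis in which the $j$-th function depends only on a shattered set $T_j$. Let $\ell_i(U)$ be the number of $i$-lines that meet $U$. The basis functions with $i\notin T_j$ are linearly independent and constant on $i$-lines, so there are at most $\ell_i(U)$ of them. Thus

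$$\sum_i c_i\big(|U|-\ell_i(U)\big)\le\sum_j\sum_{i\in T_j}c_i\le W|U|.$$

Given a distribution $\mu$ on $V$, choose the most probable member of each line. With $U_\theta=\{v:\mu(v)>\theta\}$, the error probability at coordinate $i$ is $\int_0^\infty(|U_\theta|-\ell_i(U_\theta))\,d\theta$. The expected total cost is therefore at most $W\int_0^\infty|U_\theta|\,d\theta=W$. The minimax theorem gives one rule that works for every $v$.

For infinite $V$, consider variables $p_i(v)\in[0,1]$. Require the error bounds, and require that every finite sum along a line be at most one. These constraints are closed. Finitely many of them involve only a finite subclass, whose shattered sets are also shattered by $V$, so they can be satisfied together. By compactness, all of them can. Finally, assign any missing mass on a line to one of its members. ∎

The next lemma converts rules into learners. Its second part follows the argument of Aden-Ali et al. (2023).

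**Lemma 2.** *Run Algorithm 1 on a realizable distribution, with an arbitrary fixed rule for each input sequence. For the first $n$ examples, write $\varepsilon_i$ for the errors of the rule for $(x_1,\dots,x_n)$ at the vector $(y_1,\dots,y_n)$.*

*(i) We have $\mathbb E\,R(\hat h;\mathcal D)\le\frac4N\max_{2\le n\le N}\mathbb E\sum_{i\le n}c_i\varepsilon_i$.*

*(ii) Suppose $\sum_{i\le n:\,x_i\in A}\varepsilon_i\le B$ almost surely for all $2\le n\le N$. Then with probability at least $1-\delta$, $\mathrm{Err}_A(\hat h;\mathcal D)\le16(B+\ln(1/\delta))/N$.*

*Proof.* There are at least $N/2$ prefixes, and a label that loses the vote has at most half the votes. Hence

$$\mathbb I[\hat h(x)\ne y]\le\frac4N\sum_m\big(1-q_m(y\mid x)\big).\tag{2}$$

Also $\sum_m 1/(m+1)\le1$. By exchangeability,

$$\mathbb E\big[c_{m+1}(1-q_m(y_{m+1}\mid x_{m+1}))\big]=\frac1{m+1}\,\mathbb E\sum_{i\le m+1}c_i\varepsilon_i.$$

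Together with (2), this proves (i).

For (ii), let $z_m=\mathbb I[x_{m+1}\in A]\,(1-q_m(y_{m+1}\mid x_{m+1}))$. Condition on the multiset of the first $m+1$ examples and on all later examples. This determines $z_{m'}$ for every $m'>m$, and the conditional mean of $z_m$ is at most $B/(m+1)$. Use $e^z\le1+2z$ on $[0,1]$ and remove the terms in increasing order of $m$. This gives $\mathbb E\exp(\sum_m z_m)\le e^{2B}$.

Let $r_m$ be the mean of $z_m$ given the first $m$ examples. Since $e^{-z}\le1-z/2$ on $[0,1]$, we have $\mathbb E\exp(\sum_m(r_m/2-z_m))\le1$. The Cauchy–Schwarz inequality now gives $\mathbb E\exp(\sum_m r_m/4)\le e^B$. By Markov's inequality, $\sum_m r_m\le4(B+\ln(1/\delta))$ with probability at least $1-\delta$. By (2), $\mathrm{Err}_A\le\frac4N\sum_m r_m$. ∎

**Upper bound.** If $n\ge2$ and $x_i$ is not ambiguous, every $i$-line is a single vector, so $\varepsilon_i=0$. Use the rules of Lemma 1, with cost $\gamma(x_i)$ at ambiguous inputs and zero elsewhere. A shattered set of positions carries distinct inputs, and these are shattered by $\mathcal H$. Hence $\sum_i\gamma(x_i)\varepsilon_i\le W_N(\gamma)$, and Lemma 2(i) applies.

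**Lower bound.** Let $T$ be a nonempty set allowed in the definition of $W_N(\gamma)$.

- If $|T|\ge2$, let $x_0$ be its cheapest member and put $T'=T\setminus\{x_0\}$. Draw the target labels uniformly from a pseudo-cube on $T$.
- If $T=\{x\}$, put $T'=T$. Take $x_0$ and two classifiers that witness the ambiguity of $x$, and draw the target uniformly from these two.

Give each member of $T'$ probability $1/(N+1)$, and give the rest to $x_0$. A given $x\in T'$ is absent from the dataset with probability $(1-1/(N+1))^N\ge1/e$. Even given the labels of all other points in the support, its label is uniform on at least two values. Every learner therefore has average risk at least

$$\frac{\sum_{x\in T'}\gamma(x)}{2e(N+1)}\ge\frac{\sum_{x\in T}\gamma(x)}{17N}.$$

Take the supremum over $T$. ∎

## Appendix B: Proof of Theorem 2

Run Algorithm 1 with the rules of Theorem 3. Every set of label vectors that it uses has dimension at most $d_N$.

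The positions whose inputs lie in $A$ have dimension at most $k$. By (1), their total error is at most $C\,b_{d_N}(k)$. Part (a) follows from Lemma 2, with $c=\mathbb I[x\in A]$ for the bound in expectation.

For (b), fix $2\le n\le N$ and write $\widehat W=\widehat W(D)$. For $\theta>0$, let

$$A_\theta=\{i\le n: c_i>\theta\text{ and }x_i\text{ is ambiguous}\},\qquad k(\theta)=\dim(A_\theta).$$

We have $k(\theta)\le\min\{d_N,\widehat W/\theta\}$. Since $k(\theta)$ is an integer, it vanishes for $\theta>\widehat W$. Hence

$$\int_0^\infty k(\theta)\,d\theta\le\widehat W(1+\ln d_N).$$

Inputs that are not ambiguous incur no error. Also $b_{d_N}(k)\le k(1+\ln d_N)$ for every integer $k\ge0$. Therefore

$$\sum_{i\le n}c_i\varepsilon_i=\int_0^\infty\sum_{i\in A_\theta}\varepsilon_i\,d\theta\le C(1+\ln d_N)\int_0^\infty k(\theta)\,d\theta\le C(1+\ln d_N)^2\,\widehat W.$$

Lemma 2(i) gives (b).

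If the nonzero costs lie in $[a,\kappa a]$, then $k(\theta)\le\widehat W/a$ for $\theta<a$, and $k(\theta)=0$ for $\theta\ge\kappa a$. The integral of $k$ is then at most $\widehat W(1+\ln\kappa)$.

Finally, if $c=\gamma(x)$, then $\widehat W\le W_N(\gamma)\le17N\,R_N^*(\gamma)$ by Theorem 1. This gives (c). ∎

## Appendix C: Proof of Theorem 3

Since $b_d$ is nondecreasing, the compactness argument in Lemma 1 applies again. We may therefore assume that $V$ is finite.

### Two Consequences of Low Dimension

For $R\subseteq[n]$ and $i\in[n]$, let $\hat v_i(R)$ be the prediction at $i$ of the unit-cost rule of Lemma 1 for $V|_{R\cup\{i\}}$. It reads only the labels on $R\setminus\{i\}$, and it does not depend on whether $i\in R$.

**Lemma 3.** *Let $\dim(A)\le k$, and let $R\subseteq A$ contain each element independently with probability $p>0$. For every fixed $v\in V$,*

$$\sum_{i\in A}\Pr[\hat v_i(R)\ne v_i]\le k/p.$$

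*Proof.* An error at $i$ is independent of the event $i\in R$. So $p$ times the left side equals $\mathbb E\sum_{i\in R}\mathbb I[\hat v_i(R)\ne v_i]$. This is at most $k$, by Lemma 1 for $V|_R$. ∎

The next lemma says that a class of low dimension cannot approximately realize all mixtures of two labelings.

**Lemma 4.** *Let $\dim(Q)\le k$, and fix labels $a_i\ne g_i$ for $i\in Q$. For each $r\subseteq Q$, let $v^r\in V$ satisfy $v^r_i=a_i$ for all $i\in r$, and put*

$$J(r)=\{i\in Q\setminus r:\ v_i^r\ne g_i\}.$$

*If $r$ is a uniform random subset of $Q$, then $|Q|\le5\big(k+\mathbb E|J(r)|\big)$. The vectors $v^r$ may be random.*

*Proof.* Replacing each $v^r$ by a choice that minimizes $|J(r)|$, we may assume it is deterministic. Put $m=|Q|$ and $\theta=1/8$.

Fix $J\subseteq Q$. The sets $r$ with $J(r)=J$ are subsets of $Q\setminus J$, and they form a family of VC dimension at most $k$. Indeed, if this family shatters a set $T$, then $V|_T$ contains $\prod_{i\in T}\{a_i,g_i\}$, which is a pseudo-cube. By the Sauer–Shelah lemma (Sauer 1972), the family has at most $\sum_{j\le k}\binom mj\le\theta^{-k}(1+\theta)^m$ members.

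Summing over $J$ and using Jensen's inequality,

$$\theta^{\,\mathbb E|J(r)|}\le\mathbb E\,\theta^{|J(r)|}\le2^{-m}\theta^{-k}(1+\theta)^{2m}=\theta^{-k}(81/128)^m.$$

Take logarithms and use $\ln(128/81)/\ln8>1/5$. ∎

### Revealing Labels at Random Times

Let $(v,S)$ be a random pair with $v\in V$ and $S\subseteq[n]$, with any joint law. Independently, draw i.i.d. times $\tau_1,\dots,\tau_n$ uniformly from $[0,1]$. Let $\mathcal F_t$ record the triples $(j,\tau_j,v_j)$ with $\tau_j\le t$. Let $\mathcal F_t^i$ record only those with $j\ne i$. We use two facts repeatedly.

- **(F1)** The time $\tau_i$ is independent of $(v,S,(\tau_j)_{j\ne i})$.
- **(F2)** On the event $\tau_i>t$, the conditional laws of $(v,S)$ given $\mathcal F_t$ and given $\mathcal F_t^i$ coincide. Both are the original law conditioned on the same revealed labels.

Define

$$\pi_t^i(y)=\Pr[v_i=y\mid\mathcal F_t^i],\qquad e(t)=\mathbb E\sum_{i\in S}\big(1-\pi_t^i(v_i)\big),\qquad \bar e=4\int_{1/2}^{3/4}e(t)\,dt.$$

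Thus $\bar e$ is the expected number of errors on $S$ when each label is drawn from its posterior at a uniform time in $[1/2,3/4]$. The prediction at $i$ uses neither $v_i$ nor $S$.

**Lemma 5.** *Suppose $\dim(S)\le k$ almost surely, where $1\le k\le d$. Put $\lambda=\ln(1+d/k)$. For every $\beta\in(0,1/8]$,*

$$\bar e\le\frac{14k}{\beta}+32\beta\lambda\,\mathbb E|S|.$$

*Proof.* Fix $t\in[1/2,3/4]$, and put $s=t-2\beta$ and $u=t-\beta$. Let $g_i$ maximize $\pi_u^i$, with ties broken by a fixed order. Define

$$\xi_i=1-\pi_t^i(g_i),\qquad f_r^i=\Pr[i\in S\mid\mathcal F_r^i]\quad(0\le r\le1),$$

$$Z=\mathbb E\sum_{i\in S}\xi_i,\qquad G=\mathbb E\sum_{i\in S}\mathbb I[g_i\ne v_i].$$

The label $g_i$ is the best guess at time $u$, and $\xi_i$ is the posterior probability at time $t$ that it is wrong. Since $1-\pi_t^i(v_i)\le\mathbb I[g_i\ne v_i]+\xi_i$, we have

$$e(t)\le G+Z.\tag{3}$$

*Step 1: the guesses are accurate overall.* The guess $g_i$ is optimal among all predictions based on $\mathcal F_u^i$. Apply Lemma 3 with $A=[n]$ and $R=\{j:\tau_j\le u\}$. Since $u\ge3/8$,

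$$\sum_i\mathbb E\,\xi_i=\sum_i\Pr[g_i\ne v_i]\le d/u\le3d.\tag{4}$$

*Step 2: they are accurate on a region drawn from the earlier posterior.* For each possible value $A$ of $S$, put

$$w_A=\Pr[S=A\mid\mathcal F_s],\qquad w_A^i=\Pr[S=A\mid\mathcal F_s^i],\qquad R_A=\{j\in A:s<\tau_j\le u\}.$$

Let $i\in A$. The weight $w_A^i$ is determined by $\mathcal F_u^i$, and $\hat v_i(R_A)$ uses only $\mathcal F_u^i$ and independent randomness. Optimality of $g_i$, followed by (F1) and (F2), gives

$$\begin{aligned}
\mathbb E[w_A^i\xi_i]&=\mathbb E\big[w_A^i\,\mathbb I[g_i\ne v_i]\big]\le\mathbb E\big[w_A^i\,\mathbb I[\hat v_i(R_A)\ne v_i]\big]\\
&=\frac1{1-s}\,\mathbb E\big[w_A\,\mathbb I[\tau_i>s]\,\mathbb I[\hat v_i(R_A)\ne v_i]\big].
\end{aligned}$$

Condition on $v$ and $\mathcal F_s$. This fixes $w_A$ and the set $\{j\in A:\tau_j>s\}$, which has dimension at most $k$. The set $R_A$ contains each of its elements independently with probability $\beta/(1-s)$. By Lemma 3, the last expression summed over $i\in A$ is at most $k\,\mathbb E[w_A]/\beta$. Now sum over $A$, using $f_s^i=\sum_{A\ni i}w_A^i$:

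$$\sum_i\mathbb E[f_s^i\,\xi_i]\le k/\beta.\tag{5}$$

*Step 3: passing to the true region.* Put $\eta=k/d$ and

$$\varphi(z)=(z+\eta)\ln(1+z/\eta)-z,\qquad\Phi(r)=\sum_i\mathbb E\,\varphi(f_r^i).$$

For $z\in[0,1]$ we have $0\le\varphi(z)\le\lambda z$. Hence

$$0\le\Phi(r)\le\lambda\,\mathbb E|S|\qquad\text{for all }r.\tag{6}$$

For $a,b>0$ and $\xi\in[0,1]$, the Fenchel–Young inequality and $e^\xi\le1+2\xi$ give

$$a\xi\le a\ln(a/b)-a+be^\xi\le\big(a\ln(a/b)-a+b\big)+2b\xi.$$

Take $a=f_t^i+\eta$, $b=f_s^i+\eta$ and $\xi=\xi_i$. The term in parentheses then equals

$$\varphi(f_t^i)-\varphi(f_s^i)-\varphi'(f_s^i)(f_t^i-f_s^i).$$

Its last summand has mean zero, because $f_r^i$ is a martingale in $r$. Since $\xi_i$ is determined by $\mathcal F_t^i$, we also have $Z=\sum_i\mathbb E[f_t^i\xi_i]$. Using (4) and (5),

$$Z\le\Phi(t)-\Phi(s)+2\sum_i\mathbb E[(f_s^i+\eta)\xi_i]\le\Phi(t)-\Phi(s)+\frac{2k}\beta+6k.\tag{7}$$

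*Step 4: guesses that stay nearly certain are mostly correct.* Let

$$Q=\{i\in S:\ g_i\ne v_i,\ u<\tau_i\le t+\beta\}.$$

By (F2), the guesses at coordinates with $\tau_i>u$ are determined by $\mathcal F_u$. Condition on $v$, $S$, $\mathcal F_u$, $Q$ and the times outside $Q$. The times in $Q$ are then independent and uniform on $(t-\beta,t+\beta]$. So $r=\{i\in Q:\tau_i\le t\}$ is a uniform random subset of $Q$.

Using fresh randomness, draw $v^r$ from the conditional law of $v$ given $\mathcal F_t$ alone. It belongs to $V$ and agrees with $v$ on $r$. By (F2), it differs from $g_i$ with probability $\xi_i$ at each $i\in Q\setminus r$. Apply Lemma 4 with $a_i=v_i$, and then remove the conditioning:

$$\mathbb E|Q|\le5k+5\,\mathbb E\sum_{i\in S}\mathbb I[t<\tau_i\le t+\beta]\,\xi_i.$$

By (F1), the left side equals $2\beta G$ and the last expectation equals $\beta Z$. In particular,

$$G\le3k/\beta+3Z.\tag{8}$$

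*Step 5: averaging over time.* Combine (3), (7) and (8), and use $24k\le3k/\beta$:

$$e(t)\le\frac{14k}\beta+4\big(\Phi(t)-\Phi(t-2\beta)\big).$$

By (6),

$$\int_{1/2}^{3/4}\big(\Phi(t)-\Phi(t-2\beta)\big)\,dt=\int_{3/4-2\beta}^{3/4}\Phi(t)\,dt-\int_{1/2-2\beta}^{1/2}\Phi(t)\,dt\le2\beta\lambda\,\mathbb E|S|.$$

The lemma follows. ∎

### Removing Knowledge of the Dimension

Different regions have different dimensions. We first give the predictor a bound on the dimension as side information, and then show that withdrawing it costs little.

**Lemma 6.** *Let $(v,S,K)$ be independent of the times, with $K\in\{1,\dots,d\}$ and $\dim(S)\le K$ almost surely. Then*

$$\bar e\le\tfrac14\,\mathbb E|S|+7176\,\mathbb E\,b_d(K).$$

*Proof.* Let $\tilde\pi_t^i$ be the law of $v_i$ given $\mathcal F_t^i$ and $K$. Define $\tilde e$ in the same way as $\bar e$, with $\tilde\pi$ in place of $\pi$. Apply Lemma 5 conditionally on $K=k$, with $\beta=1/(256\ln(1+d/k))\le1/8$. Averaging over $k$ gives

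$$\tilde e\le3584\,\mathbb E\,b_d(K)+\tfrac18\,\mathbb E|S|.\tag{9}$$

For distributions $p,q$ and any event $E$,

$$\big(\sqrt{q(E)}-\sqrt{p(E)}\big)^2\le\sum_y\big(\sqrt{q(y)}-\sqrt{p(y)}\big)^2\le\mathrm{KL}(p\,\|\,q).$$

So $q(E)\le2p(E)+2\,\mathrm{KL}(p\|q)$. Use this with $p=\tilde\pi_t^i$, $q=\pi_t^i$ and $E=\mathcal Y\setminus\{v_i\}$. The mean of the divergence is the conditional mutual information $I(K;v_i\mid\mathcal F_t^i)$. Therefore

$$\bar e\le2\tilde e+8\sum_i\int_0^1 I(K;v_i\mid\mathcal F_t^i)\,dt.\tag{10}$$

For fixed distinct times, the chain rule gives

$$I(K;v)=\sum_iI\big(K;v_i\mid(v_j)_{j:\tau_j<\tau_i}\big).$$

Averaging over the times shows that the sum of integrals in (10) equals $I(K;v)$. This is the argument behind the area theorem of coding theory (Ashikhmin, Kramer, and ten Brink 2004). Since $\sum_{k\ge1}2^{-k}=1$ and $K\le d$,

$$I(K;v)\le H(K)\le\mathbb E[K]\ln2\le\mathbb E\,b_d(K).$$

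Substitute this and (9) into (10). ∎

### Completing the Proof

If $\dim(A)=0$, all members of $V$ agree on $A$, and (1) holds for every rule. For the other sets we use the minimax theorem. It suffices to consider an arbitrary random pair $(v,A)$ with $K=\dim(A)\ge1$, and to find a rule with

$$\mathbb E\sum_{i\in A}\varepsilon_i(v)\le C\,\mathbb E\,b_d(K).$$

For $w\in V$, put $m_i(w)=\Pr[v=w,\ i\in A]$. On each $i$-line, choose a member with the largest $m_i$. The expected error of this rule on $A$ is

$$B=\sum_i\ \sum_{i\text{-lines }L}\Big(\sum_{w\in L}m_i(w)-\max_{w\in L}m_i(w)\Big).$$

We now thin $A$ so that no prediction can be right more than half the time. If $m_i(w)$ exceeds the total mass $\sigma$ of the other members of its $i$-line, put $\alpha_i(w)=\sigma/m_i(w)$. Otherwise put $\alpha_i(w)=1$. Given $(v,A)$, form $S\subseteq A$ by keeping each $i$ independently with probability $\alpha_i(v)$. Then $\dim(S)\le K$ and

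$$\Pr[v=w,\ i\in S]=\alpha_i(w)\,m_i(w).$$

Only the largest mass on each line can be reduced, so $\mathbb E|S|\ge B$. After the reduction, no member carries more than half the mass of its line. Hence any randomized predictor that sees only $(v_j)_{j\ne i}$ when predicting $v_i$ makes at least $\frac12\mathbb E|S|$ errors on $S$ in expectation.

The predictor that defines $\bar e$ is of this kind. Lemma 6 therefore gives

$$\tfrac12\,\mathbb E|S|\le\bar e\le\tfrac14\,\mathbb E|S|+7176\,\mathbb E\,b_d(K).$$

It follows that $B\le\mathbb E|S|\le28704\,\mathbb E\,b_d(K)\le C\,\mathbb E\,b_d(K)$. ∎
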